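# THE MINIMAX COST OF MULTI-TARGET DESIGN WITH RANDOM TARGETS

Claude

*Autonomous unpublished manuscript*

Multi-target design asks for inputs at which an expensive simulator produces each of many prescribed responses. This paper determines how many simulator runs the task requires when the targets are random. The simulator is an unknown map from $[0,1]^d$ to $\mathbb R^m$, $d\ge m$, with Hölder smoothness $s>1$, evaluated without noise. There are $K\le\varepsilon^{-m}$ independent uniform targets, and the attainable ones must be met within a small tolerance $\varepsilon$, with at most $\eta K$ misses on average. We find the minimax cost up to constant factors, jointly in $K$, $\varepsilon$ and small $\eta\ge0$, except at two critical values of $s$, which we settle for fixed $\eta>0$. For fixed $\eta>0$ there is a phase transition. If $m=1$ or $s\ge(d-m+2)/2$, the cost per target has order $\log\{2+\log(1/\varepsilon)/\log(2K)\}$, and it is at most $1+o(1)$ when $K\gg\varepsilon^{-m/s}$. Otherwise a single target costs an explicit power of $1/\varepsilon$. In all these cases, a shared pilot stage followed by separate searches is within a constant factor of every joint strategy.

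*Keywords and phrases:* Multi-target design, computer experiments, minimax complexity, nonlinear equations, quantitative Sard theorem.

## 1. Introduction

A metamaterial contains thousands of unit cells, whose geometries must be chosen to produce prescribed electromagnetic responses. The response of a geometry is available only through a slow simulation. Yang, Ji and Deng (2021) abstracted this task as the multi-target design (MTD) problem: given an unknown function $f$ and targets $z_1,\dots,z_K$, find for each $k$ a design whose response is close to $z_k$. They proposed a synergic Bayesian optimization algorithm that treats all pending targets together. Their criterion was the number of evaluations per target. On this criterion, their algorithm outperformed methods that treat the targets independently or sequentially.

Their theory concerns convergence and gives no rate. It therefore leaves open the questions behind these comparisons. How many evaluations does a target really cost? How does the cost fall as targets are added? How much can be gained by coordinating the searches?

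One related problem is the optimization or inversion of a smooth function in the worst case [Novak (1988); Sikorski (2001); Bull (2011)]. A single target can require order $\varepsilon^{-d/s}$ evaluations, which is also enough to approximate the whole function. The same order governs level set approximation [Bachoc, Cesari and Gerchinovitz (2021)]. Such bounds describe the hardest target, whereas the cost per target is an average. Reuse of data across targets has been studied empirically, most recently by Obeed and Jian (2026).

A second related problem is the average cost of solving equations [Smale (1985)], possibly after discarding a small set of inputs [Amelunxen and Lotz (2017)]. Novak, Ritter and Woźniakowski (1995) obtained the order $\log\log(1/\varepsilon)$ for one equation in one variable, under a Gaussian prior and a known sign change. The idea of keeping $f$ arbitrary and excluding exceptional right-hand sides goes back to Yomdin (1983, 1990), through his quantitative form of the theorem of Sard (1942). Put $D=d-m+2$. That approach makes all solutions well conditioned for most targets when $s>D-1$.

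A third related problem is geometric. Kaufman (1979) and Bates (1992) constructed everywhere singular maps whose images have positive measure. The value $D/2$ occurs in that literature as the smoothness at which points of rank at most $m-2$ must have a null image [Bates (1992); Moreira (2001)]. These results do not count evaluations.

In this paper, we take $f$ to be worst case and the targets to be uniformly random. For exact evaluations, $s>1$, $K\le\varepsilon^{-m}$ and a small fixed miss rate $\eta>0$, we prove that the minimax number of evaluations is

$$
N\asymp
\begin{cases}
K\log\Big(2+\dfrac{\log(1/\varepsilon)}{\log(2K)}\Big), & m=1\text{ or }s\ge D/2,\\[2mm]
K+\min\{K\varepsilon^{-\gamma},\ \varepsilon^{-d/s}\}, & m\ge2\text{ and }s<D/2,
\end{cases}
\tag{1.1}
$$

where

$$
\gamma=\frac{(D-1)(D-2s)}{s(D-s)}.
$$

Outside $s\in\{D/2,D-1\}$, we also find the dependence on $\eta$, down to $\eta=0$. To our knowledge, matching bounds for this problem were not previously available even for $K=1$. The main tool is a reduction that replaces the $m$ equations, at every scale, by boundedly many scalar equations. It fails only for targets near a set of codimension two.

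Section 2 defines the cost and presents the reduction. Section 3 gives the design strategy and the main theorems. Section 4 bounds the cost of all alternative strategies from below, and Section 5 concludes. Proofs are in the Appendix.

## 2. Surrogate models for multi-target design

**2.1. The cost of a design strategy.** Fix integers $d\ge m\ge1$ and reals $s>1$, $R>0$. Write

$$
\Omega=[0,1]^d,\qquad D=d-m+2,\qquad q=D-1,\qquad p=\lceil s\rceil .
$$

The norm $\|f\|_{C^s}$ is the largest of the suprema of the partial derivatives of order at most $p-1$ and the $(s-p+1)$-Hölder constants of those of order $p-1$. Let $\mathcal F$ consist of the maps $f:\Omega\to\mathbb R^m$ with $\|f\|_{C^s}\le R$. The case $m=1$ is a real response. The case $m=2$ includes a complex permittivity, or a prescribed mean and log-variance over a frequency band.

The targets $z_1,\dots,z_K$ are independent and uniform on $[-1,1]^m$. A *strategy* knows the targets and all parameters. It evaluates $f$ at adaptively chosen points, possibly at random, and decides when to stop. Target $k$ is *fulfilled* if some evaluated point satisfies $|f(x)-z_k|\le\varepsilon$. It is *missed* if it belongs to $f(\Omega)$ and is not fulfilled. Define

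$$
N(K,\varepsilon,\eta)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E[\text{number of evaluations}],
$$

where the infimum is over strategies whose expected number of misses is at most $\eta K$ for every $f\in\mathcal F$.

Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(d,m,s,R)$. A dyadic number is one of the form $2^{-j}$ with $j\ge0$.

**2.2. Building surrogate models by polynomials.** Let $Q=x_Q+r\Omega$ be a dyadic cube, and put

$$
F_Q(x)=\frac{f(x_Q+rx)}{C_0r^s},\qquad x\in\Omega .
$$

Interpolation at a fixed unisolvent set gives a polynomial map $P_Q$ of degree at most $p-1$, at the cost of $O(1)$ evaluations. By Taylor's theorem we can fix $C_0\ge1$ so that $e=F_Q-P_Q$ satisfies

$$
|e|\le1,\qquad \operatorname{Lip}(e)\le1,\qquad \|e\|_{C^s}\le1. \tag{2.1}
$$

Moreover, $\operatorname{diam}P_Q(\Omega)\lesssim r^{1-s}$. When working in $Q$, we divide targets and tolerances by $C_0r^s$ as well, and call them *normalized*.

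**2.3. Vector versus scalar responses.** Let $P:\Omega\to\mathbb R^m$ be polynomial. A *cell* is a set $W=z_0+[0,1)^m$ with $z_0\in\mathbb Z^m$. After singling out one output coordinate, we write

$$
z=(y,w)\in\mathbb R^{m-1}\times\mathbb R,\qquad z_0=(y_0,w_0),\qquad B=y_0+[-3,3]^{m-1}.
$$

Subscripts $y$ and $w$ denote the corresponding components of a map.

Fix a constant $A$. A *chart* of $P$ at $W$ is a choice of coordinate together with a $C^p$ map $\varphi:(0,1)^q\times B\to\Omega$ such that

$$
P(\varphi(a,b))=(b,\ w_0+\tau(a,b)),\qquad \|\partial_b\varphi\|\le\tfrac12,
$$

where $\varphi$, $\tau$ and their partial derivatives up to order $p$ are bounded by $A$.

An *atlas* at $W$ is a possibly empty family of at most $A$ charts with the following property. Whenever $e$ satisfies (2.1) and $P+e$ takes a value $z\in W$, it takes that value on the image of one of the charts.

**Proposition 1.** *There is a constant $A$ for which the following holds. Let $P$ have degree at most $p-1$, and let $\operatorname{diam}P(\Omega)\le L$ with $L\ge1$. Then all but at most $AL^{m-2}$ cells have an atlas. If $m=1$, every cell has one.*

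We call the exceptional cells *degenerate*. For the others we fix an atlas that depends only on $P$ and $W$.

Take a chart of $P_Q$ and a normalized target $(y,w)\in W$. For each $a$, the map $b\mapsto y-e_y(\varphi(a,b))$ is a $\frac12$-contraction of $B$ into its interior. Let $b(a)$ be its fixed point, and define $G$ by

$$
F_Q(\varphi(a,b(a)))=(y,G(a)). \tag{2.2}
$$

By the implicit function theorem, $b-y_0$ and $G-w_0$ have $C^s$ norms $O(1)$. They depend on $y$ but not on $w$. The target is attained on the chart exactly when the scalar equation $G(a)=w$ has a solution.

## 3. Multi-target design with a shared pilot

**3.1. Initialization via pilot experiments.** Choose a dyadic $h_0$ with $h_0^{-d}\ge2K$. Piecewise polynomial interpolation at $O(h_0^{-d})$ points gives $\hat f$ with $|\hat f-f|\le h_0^s$. A *query at tolerance $t$* returns $\hat f(x)$ free of charge if $t\ge h_0^s$, and evaluates $f(x)$ otherwise.

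A pilot of accuracy $\varepsilon/2$, followed by one evaluation per target, already shows that

$$
N(K,\varepsilon,0)\lesssim K+\varepsilon^{-d/s}. \tag{3.1}
$$

**3.2. Screening a chart.** The range of $G$ is an interval, so it is enough to estimate its endpoints.

**Proposition 2.** *There is a constant $C_1\ge1$ with the following property. For $\theta=1,\frac12,\frac14,\dots$ in turn, $O(\theta^{-q})$ further queries at normalized tolerance $\theta^s$ yield points $a^\pm$, numbers $G^\pm$ and designs $x^\pm$ such that*

$$
G^--C_1\theta^s\le G\le G^++C_1\theta^s,
$$

$$
|G(a^\pm)-G^\pm|\le C_1\theta^s,\qquad |F_Q(x^\pm)-(y,G^\pm)|\le C_1\theta^s .
$$

*The computation does not use $w$.*

At level $\theta$, the chart is

- *accepted* if $G^-+C_1\theta^s<w<G^+-C_1\theta^s$;
- *rejected* if $w\notin[G^--C_1\theta^s,\ G^++C_1\theta^s]$;
- *undecided* otherwise.

Only undecided charts proceed to the next level. For fixed $y$, the undecided values of $w$ have measure at most $4C_1\theta^s$. For each of them, one of $x^\pm$ has normalized error at most $2C_1\theta^s$.

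**3.3. Determining the final design point.** On acceptance, $G(a^-)<w<G(a^+)$. We isolate a well-conditioned root on the segment between these points and apply Newton's method with finite differences. Put

$$
\Lambda=\log\Big(2+\frac{\log(1/\varepsilon)}{\log(2K)}\Big).
$$

**Proposition 3.** *Fix $f$, a cube of side $r$, a chart and $y$. For almost every $w$ at which the chart is eventually accepted, the finishing routine of Appendix B fulfills the target with at most $n(w)+O(\Lambda+\log(1/r))$ evaluations, where $\int n(w)\,dw\lesssim1$.*

**3.4. The algorithm.** Let $h_\varepsilon$ be the largest dyadic number with $2C_0C_1h_\varepsilon^s\le\varepsilon$. A parameter $T\in\{1,2,4,\dots,\infty\}$ limits the effort spent on one chart, through

$$
h(r)=\max\{h_\varepsilon,\ \min\{h_0,r/T\}\}.
$$

The outer loop is a standard dyadic branch-and-bound search, as in Bachoc, Cesari and Gerchinovitz (2021). Here a cube is subdivided only when the reduction to scalar equations fails.

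> **Algorithm 1.** Multi-target design with a shared pilot
>
> **Input:** the targets, $\varepsilon$, $h_0$ and $T$.
>
> **Initialization.** Compute $\hat f$.
>
> For each target, start with the list $\{\Omega\}$ and repeat the following steps until the list is empty or a step says to finish.
>
> 1. **Surrogate model.** Remove a cube $Q$, of side $r$, from the list. Compute $P_Q$ and the cell $W$ containing the normalized target $z$.
> 2. **Degenerate cell.** If $W$ is degenerate and $r>h_\varepsilon$, add the $2^d$ children of $Q$ to the list. If $W$ is degenerate, $r=h_\varepsilon$ and some $x$ satisfies $|P_Q(x)-z|\le1$, evaluate that design and finish.
> 3. **Other cells.** If $W$ is not degenerate, screen each of its charts down to level $h(r)/r$ at most. If one is accepted, run the finishing routine and finish. If one remains undecided and $h(r)=h_\varepsilon$, evaluate the appropriate $x^\pm$ and finish.

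**Proposition 4.** *The expected cost of Algorithm 1 is $O(h_0^{-d}+K(\Lambda+S_1+S_2))$, and each target is missed with probability $O(S_3)$, where*

$$
S_1=\sum_r r^{2s-D},\qquad
S_2=\sum_r\ \sum_{\substack{h(r)\le h\le r\\ h<h_0}}r^{s-1}h^{s+1-D},\qquad
S_3=\sum_{r:\,h(r)>h_\varepsilon}r^{s-D}h(r)^s .
$$

*Here $r$ and $h$ are dyadic numbers in $[h_\varepsilon,1]$. If $m=1$, only $r=1$ occurs.*

**3.5. The minimax cost.** For $s<D-1$, define

$$
\alpha=\frac{D-1}{s}-1,\qquad \beta=\frac{s-1}{D-s},\qquad
\omega(\delta)=\delta^{-\alpha}\min\{1,\delta/\eta\}^{\beta},
$$

with $\delta/0=\infty$. Note that $\alpha-\beta=\gamma$. Put

$$
\delta_*=
\begin{cases}
\max\{\varepsilon,\eta\}, & m=1,\\
\varepsilon, & m\ge2,\ s<D/2,\\
\max\{\varepsilon,\eta^{s/(2s-D)}\}, & m\ge2,\ s>D/2,
\end{cases}
$$

and

$$
\Psi(K,\varepsilon,\eta)=\max_{\delta_*\le\delta\le1}\ \min\{\delta^{-d/s},\ K\omega(\delta)\}.
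$$

For $s>D-1$, put $\Psi=0$.

**Theorem 1.** *Let $d\ge m\ge1$ and $s>1$. Assume $s\ne D-1$, and also $s\ne D/2$ if $m\ge2$. There are $\varepsilon_0,\eta_0>0$ such that*

$$
N(K,\varepsilon,\eta)\asymp K\Lambda+\Psi(K,\varepsilon,\eta)
$$

*uniformly over $0<\varepsilon\le\varepsilon_0$, $0\le\eta\le\eta_0$ and $1\le K\le\varepsilon^{-m}$.*

The next theorem covers both excluded values of $s$ for fixed $\eta$. It also gives a bound with leading constant one.

**Theorem 2.** *Let $d\ge m\ge1$ and $s>1$, and assume $m=1$ or $s\ge D/2$. There are $\varepsilon_0,\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$ and all $0<\varepsilon\le\varepsilon_0$, $1\le K\le\varepsilon^{-m}$,*

$$
K\Lambda\lesssim N(K,\varepsilon,\eta)\le C_\eta K\Lambda,
\qquad
N(K,\varepsilon,\eta)\le K+C_\eta\,\varepsilon^{-m/s}.
$$

Together the theorems give (1.1). Indeed, if $m\ge2$ and $s<D/2$, then $\omega$ is decreasing, so $\Psi=\min\{\varepsilon^{-d/s},K\omega(\varepsilon)\}$. Also $K\Lambda\lesssim K+\Psi$, as one sees by separating the cases $K\ge\varepsilon^{-d/(2s)}$ and $K<\varepsilon^{-d/(2s)}$.

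For example, take four design parameters and two response coordinates, so that $D=4$. With a fixed miss rate, one target costs order $\log\log(1/\varepsilon)$ for every $s\ge2$. At $s=3/2$ it costs order $\varepsilon^{-4/5}$. At the same smoothness it costs order $\varepsilon^{-1}$ if no misses are allowed, while the hardest target costs order $\varepsilon^{-8/3}$.

## 4. Alternative approaches

**4.1. Lower bounds for arbitrary strategies.** The following bounds apply to every strategy, and in particular to Bayesian optimization with any acquisition function. The first hides solutions in small bumps attached to a map with a tree-like image. The underlying Cantor construction follows the idea of Kaufman (1979) and Bates (1992).

**Proposition 5.** *Let $1<s<D-1$, with $s\ne D/2$ if $m\ge2$. There is a constant $C$ with the following property. Suppose that $0<h\le\rho\le1$, that $\rho=1$ if $m=1$, and that*

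$$
h^s\ge C\varepsilon,\qquad C\eta\le h^s\rho^{s-D}\le1 .
$$

*Then $N(K,\varepsilon,\eta)\gtrsim\min\{h^{-d},\ K\rho^{s-1}h^{s+1-D}\}$.*

The second shows that the final digits must be found separately for each target.

**Proposition 6.** *For every $s>1$, all sufficiently small $\varepsilon$ and $\eta$, and $K\le\varepsilon^{-m}$, we have $N(K,\varepsilon,\eta)\gtrsim K\Lambda$.*

**4.2. Independent, sequential and synergic design.** All our upper bounds use a pilot stage that ignores the targets, followed by searches that do not communicate. The targets may therefore arrive one at a time, provided $K$ is known. In this minimax model, choosing evaluations jointly improves on sequential design by at most a constant factor.

Sharing the pilot can matter much more. Solving each target from scratch with miss probability $\eta$ costs $K\,N(1,\varepsilon,\eta)$. For $m=1$, $s<d$ and $\varepsilon\le\eta$, this is at least of order $K\eta^{1-d/s}$, whereas $N\lesssim K\Lambda+\eta^{-d/s}$. In contrast, for fixed $\eta>0$, $m\ge2$ and $s<D/2$, independent design has optimal order throughout $K\le\min\{\varepsilon^{-m},\varepsilon^{\gamma-d/s}\}$.

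## 5. Conclusions

For random targets and exact evaluations, the cost of multi-target design is the sum of a search cost $\Psi$ and a refinement cost $K\Lambda$. If no misses are allowed, the polynomial cost of a single target disappears above Sard's threshold $D-1$. If a fixed fraction may be missed and $m\ge2$, it disappears at $D/2$.

The results count simulator runs only. The smoothness is assumed known, the constants may be large, and we make no claim that the charts are cheap to compute. The dependence on $\eta$ at the two critical values of $s$ is not determined here. Finally, the targets have a density in $\mathbb R^m$. The perfectly flat response curves requested by Yang, Ji and Deng (2021) have variance zero, so they lie on a line in the plane of means and variances and are outside this model.

## APPENDIX

### Appendix A. Proof of Proposition 1

Distances in this appendix are in the maximum norm. Call a set or map *tame* if it is semialgebraic, with the number and degrees of its defining polynomials bounded in terms of $(d,m,s)$. The coefficients are unrestricted. We use three known facts.

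**(F1)** Tame sets are closed under fixed first-order definitions and have tame $C^1$ cell decompositions with boundedly many cells. Tame surjections have tame sections. A tame map on $\mathbb R^n$ is $C^p$ off a closed tame set of dimension less than $n$. For nonempty tame $X\subset\mathbb R^n$, we have $\dim\partial X<n$ and $\dim(\overline X\setminus X)<\dim X$ [van den Dries (1998)].

**(F2)** The part of a tame set of dimension at most $j$ inside a ball of radius $L\ge1$ is covered by $O(L^j)$ unit balls [Yomdin and Comte (2004), Chapter 5].

**(F3)** A tame subset of $(0,1)^n$ is the union of the images of boundedly many tame $C^p$ maps whose derivatives up to order $p$ are $O(1)$. Each domain is a product of $n$ factors, each of which is $(0,1)$ or a point. The $i$th output depends only on the first $i$ inputs and is strictly increasing in the $i$th. This is the cellular Yomdin–Gromov lemma, applied uniformly in families [Binyamini and Novikov (2021)].

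All choices below can be made semialgebraically in the coefficients of $P$, so the resulting strategies are measurable. We begin with a derivative estimate of a familiar kind; compare Kurdyka and Pawłucki (1997).

**Lemma A.1.** *Let $u:\mathbb R^n\to[-1,1]^{n'}$ be tame and let $\kappa>0$. There are a closed tame set $Z$ of dimension less than $n$, and a constant $R(\kappa)\ge4$, with the following property. If $\operatorname{dist}(y,Z)>R(\kappa)$, then $u$ is $C^p$ near $y+[-3,3]^n$, and its partial derivatives of orders $1,\dots,p$ there are bounded by $\kappa$.*

*Proof.* Choose finitely many unit vectors $v$ such that every partial derivative of order $j\le p$ is a linear combination of the $\partial_v^j$. It suffices to bound all $|\partial_v^ju_i|$ by a suitable $\kappa'>0$.

Let $Z$ be the union of the exceptional set in (F1) and the boundaries of the sets $\{|\partial_v^ju_i|>\kappa'\}$. A ball of radius $t$ that misses $Z$ either lies inside such a set or is disjoint from it. In the first case, a $j$th finite difference of $u_i$ with step $t/j$ has absolute value at least $\kappa'(t/j)^j$. That difference is at most $2^j$, so this case is impossible for large $t$. ∎

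Put $S=P(\Omega)$. If $(P+e)(x)\in W$, then $P(x)$ is within distance $2$ of $z_0$. Cells with $\operatorname{dist}(z_0,S)>2$ therefore have the empty atlas, and we consider only the others.

*Step 1: cells with a smooth section.* Let $\psi:S\to\Omega$ be a tame section of $P$, extended by zero. Apply Lemma A.1 with $\kappa$ small enough to give $\|D\psi\|\le\frac12$. Add $\partial S$ to the resulting set $Z$, and call the radius $R_1$.

Suppose $\operatorname{dist}(z_0,Z)>R_1$. Then $z_0+[-3,3]^m\subset S$, and

$$
\varphi(a,b)=\psi(b,\ w_0+6a_1-3)
$$

is a chart. For $z\in W$, the contraction $u\mapsto z-e(\psi(u))$ has a fixed point in $z_0+[-1,2]^m$. At that point $(P+e)(\psi(u))=z$, so this one chart is an atlas.

*Step 2: decomposition of $Z$.* Split each $(m-1)$-dimensional piece of a $C^1$ cell decomposition of $Z$ according to which coordinate of its normal is largest in absolute value. Decompose each part again, with that coordinate last. No resulting $(m-1)$-dimensional piece has a vertical tangent. Hence $Z$ is the union of a tame set $Z_1$ of dimension at most $m-2$ and boundedly many graphs

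$$
\{(y,g(y)):y\in U\},
$$

where $U\subset\mathbb R^{m-1}$ is open, $g$ is tame and $C^1$, and $|\partial_jg|\le1$ for every $j$.

Declare $W$ degenerate if $z_0$ is within $R_1$ of $Z_1$. In every remaining case, $z_0$ is within $R_1$ of a point $(y_1,g(y_1))$ of one of the graphs.

*Step 3: parametrization near a graph.* Put $R_2=3+R_1+m(R_1+3)$, and consider

$$
X=\Big\{\big(P_y(x),\ x,\ P_w(x)-g(P_y(x))\big):\ x\in\Omega,\ P_y(x)\in U,\ |P_w(x)-g(P_y(x))|\le R_2\Big\}.
$$

This bounded tame set has dimension at most $d$ and does not depend on $W$. Rescale each coordinate affinely into $(0,1)$, apply (F3), and undo the rescaling. The last $d+1$ rescalings can be fixed in advance. Thus $X$ is the union of the images of boundedly many injective tame maps

$$
(t,a)\mapsto\big(Y(t),\xi(t,a),\zeta(t,a)\big),\qquad t\in(0,1)^i,\quad a\in(0,1)^j .
$$

Here $i\le m-1$, $i+j\le d$, $Y$ is injective, and $\xi,\zeta$ have derivatives $O(1)$ up to order $p$. Write $V$ for the image of $Y$.

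Apply Lemma A.1 to $\nabla g$, and to $Y^{-1}$ whenever $i=m-1$, extending these maps by zero. Take $\kappa$ so small that $b\mapsto\xi(Y^{-1}(b),a)$ has derivative of norm at most $\frac12$ wherever the lemma applies inside $V$. Let $Z_2\subset\mathbb R^{m-1}$ be the union of the resulting sets, $\partial U$ and all the $\partial V$. It is closed and tame, with dimension at most $m-2$. Let $R_3\ge R_1$ bound the radii.

Suppose $\operatorname{dist}(y_0,Z_2)>R_3$. The ball of radius $R_3$ about $y_0$ contains $y_1$ and misses $\partial U$, so it lies in $U$. Likewise, it lies in every $V$ that meets $B$. Such a $V$ has $i=m-1$, and hence $j\le q$. After adding dummy coordinates to $a$, the formulas

$$
\varphi(a,b)=\xi(Y^{-1}(b),a),\qquad \tau(a,b)=g(b)-w_0+\zeta(Y^{-1}(b),a)
$$

define a chart.

On $B$ we have $|g-w_0|\le R_1+m(R_1+3)$. Every $x$ with $P(x)$ within $2$ of $z_0$ therefore gives a point of $X$, and lies in the image of one of these charts. They form an atlas.

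*Step 4: counting the other cells.* If $\operatorname{dist}(y_0,Z_2)\le R_3$, declare $W$ degenerate. Move from $y_1$ along a segment to a nearest point of $Z_2$. The segment has length at most $R_1+R_3$ and stays in $U$ before its endpoint. Since $g$ is Lipschitz along it, $z_0$ is within $O(1)$ of

$$
\overline{\operatorname{graph}g}\ \cap\ (Z_2\times\mathbb R).
$$

This set is contained in the union of $\overline{\operatorname{graph}g}\setminus\operatorname{graph}g$ and the graph over $Z_2\cap U$. Its dimension is therefore at most $m-2$.

All degenerate cells are thus within $O(1)$ both of $S$ and of one tame set of dimension at most $m-2$. By (F2) there are $O(L^{m-2})$ of them. If $m=1$, that tame set is empty. ∎

### Appendix B. Proofs of Propositions 2, 3 and 4

**Proof of Proposition 2.** Given $a$ and a guess $b$, query $F_Q(\varphi(a,b))$ at normalized tolerance $t$, obtaining $\tilde F$. Replace $b$ by the projection of $b+y-\tilde F_y$ onto $B$. This is the contraction of Section 2.3 with an error of at most $t$, so an error $E$ becomes at most $E/2+t$. Consequently, $O(\log(2+E/t))$ queries give $b(a)$ within $3t$ and $G(a)$ within $O(t)$.

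At level $\theta$, split $(0,1)^q$ into cubes of side $\theta$. Inside each cube, place a scaled copy of a fixed unisolvent set for degree $p-1$. Run the iteration at these nodes with $t=\theta^s$. Interpolation gives piecewise polynomials $\hat b$ and $\hat G$ with uniform errors $O(\theta^s)$.

Start each iteration from the previous level's $\hat b$, projected onto $B$, or from $y_0$ when $\theta=1$. Then $E/t=O(1)$, so each node needs $O(1)$ queries.

Finally, choose $a^\pm$ at which $\hat G$ is within $\theta^s$ of its supremum and infimum. Set $G^\pm=\hat G(a^\pm)$ and $x^\pm=\varphi(a^\pm,\operatorname{proj}_B\hat b(a^\pm))$. ∎

**Proof of Proposition 3.** Put $\sigma=\min\{s-1,1\}$ and $\mu=\sigma/4$. Suppose acceptance occurs at level $\theta$. Define

$$
a(t)=(1-t)a^-+ta^+,\qquad g(t)=G(a(t)),\qquad H(t,b)=F_Q(\varphi(a(t),b)).
$$

The derivatives of $g$ and $H$ are bounded and $\sigma$-Hölder, with constants $O(1)$. For a given $\theta$, neither function depends on $w$.

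*Step 1: isolating a root.* Begin with the dyadic subintervals of $[0,1]$ of a small constant length $\lambda_0$. Process intervals in order of decreasing length. For an interval of length $\lambda$, compute $g$ and $b\circ a$ at its endpoints within $\lambda^2$. The iteration above, with exact values, does this in $O(\log(1/\lambda))$ evaluations. Let $u\le v$ be the two computed values of $g$.

- If $u+\lambda^{1+\mu}<w<v-\lambda^{1+\mu}$, select the interval and go to Step 2.
- If $w\notin[u-\lambda^{1+\mu},v+\lambda^{1+\mu}]$, discard it.
- Otherwise bisect it.

On the interval, $g$ is within $\lambda^2+O(\lambda^{1+\sigma})\le\lambda^{1+\mu}$ of $[u,v]$. An interval containing a root is therefore never discarded, and a root exists.

A given interval is bisected only for $w$ in a set of measure at most $4\lambda^{1+\mu}$. Acceptance at level $\theta$ occurs only for $w$ in a set of measure $O(\theta^s)$, since the preceding level, if any, was undecided. The cost $n(w)$ of this step thus satisfies

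$$
\int n(w)\,dw\lesssim\sum_\theta\sum_{\lambda\le\lambda_0}\log(1/\lambda)\min\{\theta^s/\lambda,\ \lambda^\mu\}\lesssim1 .
$$

For the last inequality, bound the minimum by $(\theta^s/\lambda)^\nu\lambda^{\mu(1-\nu)}$ with a small $\nu>0$. In particular, an interval is selected for almost every $w$.

*Step 2: Newton's method.* The selected interval contains a root $t_*$, and its true endpoint values differ by at least $\lambda^{1+\mu}$. Hence

$$
|g'(t_*)|\ge\lambda^\mu-O(\lambda^\sigma)\ge\lambda^\mu/2 .
$$

Put $u_*=(t_*,b(a(t_*)))$. The block $\partial_bH_y(u_*)$ has an inverse of norm at most $2$, and its Schur complement is $g'(t_*)$. Therefore $\|DH(u_*)^{-1}\|\lesssim\lambda^{-\mu}$. Step 1 supplies a point $u_0$ within $E_0=C\lambda$ of $u_*$.

Suppose $|u_i-u_*|\le E_i\le E_0$. Query $H$ at $u_i$ and at $m$ coordinate displacements of length $E_i$, with signs chosen to stay in $[0,1]\times B$. Use normalized tolerance $E_i^2$. The resulting difference matrix is $DH(u_*)+O(E_i^\sigma)$, so for small $\lambda_0$ its inverse has norm $O(\lambda^{-\mu})$. The Newton step, projected onto $[0,1]\times B$, has error at most

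$$
C\lambda^{-\mu}E_i^{1+\sigma}\le E_i^{1+\sigma/2}=:E_{i+1}.
$$

Stop when $Cr^sE_i\le\varepsilon$, for a suitable $C$, and evaluate the current design.

There are $O(1+\log(1/r))$ steps with $E_i\ge r^s$. Any other step that is not free satisfies

$$
E_i^3<r^sE_i^2<h_0^s\le(2K)^{-s/d},\qquad E_i\gtrsim\varepsilon .
$$

Since $\log(1/E_i)$ grows geometrically, there are $O(\Lambda)$ such steps. ∎

**Proof of Proposition 4.** Fix $f$ and one target. A cube $Q$ of side $r<1$ is visited only if the target lies in a degenerate cell of its parent. By Proposition 1, these cells are covered by $O(r^{(1-s)(m-2)})$ cells in the normalization of $Q$. Each has volume $O(r^{sm})$ in the original units. Summed over all cubes of side $r$, the covering cells have volume

$$
O\big(r^{-d+(1-s)(m-2)+sm}\big)=O(r^{2s-D}). \tag{B.1}
$$

The same bound holds at $r=1$, using the cells that meet the range of the normalized target. For upper bounds we may run every chart at every covering cell without interruption.

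By (B.1), the expected number of visited cubes is $O(S_1)$. This pays for the polynomials $P_Q$. By Fubini's theorem, $O(S_1)$ also pays for the terms $n(w)$ in Proposition 3. Newton's method runs at most once, and its term $\log(1/r)$ is at most a constant times the number of visited cubes.

A chart reaches level $\theta=h/r$ on a fraction $O(\theta^s)$ of its cell. That level costs $O(\theta^{-q})$ and is free if $h\ge h_0$. Its expected cost is therefore of order at most

$$
r^{2s-D}\theta^{s-q}=r^{s-1}h^{s+1-D},
$$

which gives $S_2$.

Now let the target be attainable, and follow nested dyadic cubes containing a solution. If all are degenerate down to side $h_\varepsilon$, Step 2 of the algorithm fulfills the target. Otherwise, the first nondegenerate one has a chart that contains a solution and is never rejected. By the choice of $h_\varepsilon$, every instruction to finish fulfills the target. Almost surely, a miss therefore requires a chart undecided at level $h(r)/r$ with $h(r)>h_\varepsilon$. By (B.1), this has probability $O(S_3)$. ∎

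### Appendix C. Proofs of Propositions 5 and 6

The maps constructed here have $C^s$ norm $O(1)$. Multiplying them by a small constant puts them in $\mathcal F$, with images in $[-1,1]^m$. This changes tolerances and target probabilities by constant factors, so we suppress it. We choose $f$ at random, independently of the targets, and bound the average cost from below.

**Proof of Proposition 5.** Round $\rho$ up and $h$ down, by bounded factors, so that both are dyadic and $h\le\rho/4$. Write $\rho=2^{-n}$. Assume first that $m\ge2$.

*Step 1: a map with a tree-like image.* Fix $0<\nu<|2s-D|/(2s)$. Put $g_j=c\,2^{-\nu\min\{j,n-j\}}$ for $1\le j\le n$, with $c$ chosen so that $\sum_jg_j\le\frac12$ for every $n$.

Start from $[0,1]^D$. To obtain the cubes of level $j$, split each cube of level $j-1$ into $2^D$ equal cubes, and shrink each about its center by the factor $1-g_j$. Their sides lie between $2^{-j-1}$ and $2^{-j}$. Call the cubes of level $n$ *leaves*.

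For a cube $S$ of level $j\ge1$, take a smooth cutoff $0\le\chi_S\le1$ that equals one on $S$ and is supported inside the unshrunk cube. Its derivatives of order $i$ can be taken to be $O((g_j2^{-j})^{-i})$. Choose independent vectors $v_S$, uniform on $[-a_j,a_j]^2$, where $a_j=(g_j2^{-j})^s$. The sum $\sum_Sv_S\chi_S$ takes a constant value $c_S$ on each leaf $S$.

For a small constant $\kappa>0$, attach to each leaf the rectangle

$$
\mathcal R_S=c_S+[-2\rho^s,2\rho^s]\times[-2\kappa h^s,2\kappa h^s].
$$

If the ancestors of two leaves first differ at level $j$, then $c_S-c_{S'}$ has density $O(a_j^{-2})$. The expected number of other rectangles meeting a given one is thus at most a constant times

$$
\kappa h^s\rho^s\sum_j2^{D(n-j)}a_j^{-2}
=\kappa h^s\rho^{s-D}\sum_j2^{(2s-D)j}g_j^{-2s}
\lesssim\kappa\max\{h^s\rho^{s-D},(h/\rho)^s\}\le\kappa .
$$

For small $\kappa$, we can therefore fix the $v_S$ so that at least half of the leaves are *isolated*, meaning that their rectangles meet no other.

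Let $\vartheta$ be smooth and supported in $(-\frac14,\frac14)^D$, with $|\vartheta|\le1$ and $\vartheta(u)=u_1$ on $[-\frac18,\frac18]^D$. With $x_S$ the center of $S$, put

$$
\Phi(x)=\sum_Sv_S\chi_S(x)+\sum_{S\text{ a leaf}}\big(\rho^s\vartheta((x-x_S)/\rho),\,0\big),
\qquad f_0(\xi,x)=(\xi,\Phi(x)),
$$

for $(\xi,x)\in[0,1]^{m-2}\times[0,1]^D$. The summands have $C^s$ norms $O(1)$, their gradients have disjoint supports, and $\sum_ja_j\lesssim1$. Hence $\|f_0\|_{C^s}\lesssim1$.

The image of $\Phi$ is a connected union of segments, one for each summand. Since $s<D$, their total length is $O(\sum_{j\le n}2^{j(D-s)})=O(\rho^{s-D})$. The closed $\varepsilon$-neighborhood of $f_0(\Omega)$ therefore has volume $O(\varepsilon\rho^{s-D})$.

*Step 2: hidden bumps.* For each isolated leaf $S$, split

$$
[0,1]^{m-2}\times\big(x_S+\rho[-\tfrac18,\tfrac18]^D\big)
$$

into cubes of side $h$, whose interiors we call *sites*. A *column* consists of the $M=(\rho/4h)^{D-1}$ sites of one leaf with the same projection onto $(\xi,x_1)$. The first $m-1$ coordinates of $f_0$ map the projection of column $i$ affinely onto a box $B_i$ with sides $h,\dots,h,h\rho^{s-1}$. All these sides are at least $h^s$.

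In each column, choose one site independently and uniformly. On that site, add to the last coordinate of $f_0$ a scaled smooth bump with values in $[0,\kappa h^s]$, equal to $\kappa h^s$ on the concentric half-size cube. The resulting map $f$ has $C^s$ norm $O(1)$.

Let $B_i'$ be the concentric half-size copy of $B_i$. Let $H_i$ be the set

$$
B_i'\times\big(c_{S,2}+[\kappa h^s/2,\ \kappa h^s]\big)
$$

with the closed $\varepsilon$-neighborhood of $f_0(\Omega)$ removed. By the intermediate value theorem, $H_i\subset f(\Omega)$ for every choice of sites.

For large $C$, a target in $H_i$ can be fulfilled only in the chosen site of column $i$. Points with $f=f_0$ are excluded by the definition of $H_i$. Other leaves are excluded by isolation. Other columns of the same leaf are excluded because their boxes are at distance at least $h^s/4$ from $B_i'$.

The sets $H_i$ are disjoint, and each has probability $O(v)$, where $v=h^{m-1+s}\rho^{s-1}$. For large $C$, their union has probability $\pi\gtrsim h^s\rho^{s-D}$, and $\pi\ge2\eta$.

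If $m=1$, take $f_0=0$, one column of $M=h^{-d}$ sites filling $\Omega$, and $H_1=[\kappa h^s/2,\kappa h^s]$. The same conclusions hold with $\rho=1$.

*Step 3: the cost of finding the bumps.* Fix a column, and condition on the targets, the strategy's random seed and the other bumps. Until the strategy enters the chosen site, it acts as if this column had no bump. Suppose that this bump-free run enters $k$ distinct sites of the column. The bump is then found with probability $k/M$, and the expected number of sites entered is at least

$$
\sum_{j=1}^k\Big(1-\frac{j-1}{M}\Big)\ge\frac k2 .
$$

The expected total cost is therefore at least $(M/2)\,\mathbb E|\mathcal I|$, where $\mathcal I$ is the set of columns whose bumps are found.

Let $k_i$ count the targets in $H_i$. The miss constraint gives $\mathbb E\sum_{i\in\mathcal I}k_i\ge K\pi/2$, while $\mathbb E\sum_ik_i^2\lesssim K\pi(1+Kv)$. By Cauchy–Schwarz,

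$$
\mathbb E|\mathcal I|\gtrsim\frac{K\pi}{1+Kv}.
$$

Since $M\pi\gtrsim\rho^{s-1}h^{s+1-D}=h^{-d}v$, the cost is at least of order $h^{-d}\min\{1,Kv\}$. ∎

**Proof of Proposition 6.** First take $f(x)=(x_1,\dots,x_m)$. For small $\eta$, order $K$ targets must be fulfilled in expectation. Partition the output space into cubes of side $\varepsilon$. Their target counts satisfy $\mathbb E\sum_ik_i^2\lesssim K(1+K\varepsilon^m)\lesssim K$, and one evaluation serves $O(1)$ cubes. Cauchy–Schwarz gives $N\gtrsim K$.

Next, let $\ell_1$ be the largest dyadic number at most $c/K$, for a small constant $c$, and put $\ell_{j+1}=\ell_j^{2p+2}$. Let $J$ be the number of indices with $\ell_j^2>\varepsilon$. Then $1+J\gtrsim\Lambda$, so it remains to prove $N\gtrsim KJ$.

For $j\le J$ and each dyadic interval $I$ of length $\ell_j$, take a smooth cutoff $\chi_I$ supported inside $I$. Let it equal one at distance at least $\ell_j^2$ from the endpoints, with derivatives $O(\ell_j^{-2i})$ of order $i$. With independent uniform $U_I\in[0,1]$, define

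$$
\Gamma(t)=t+\sum_{j\le J}\ \sum_{|I|=\ell_j}\ell_j^{2p+1}U_I\chi_I(t),
\qquad f(x)=(\Gamma^{-1}(x_1),x_2,\dots,x_m).
$$

The derivatives of $\Gamma(t)-t$ up to order $p$ are $O(\ell_1)$. Thus $\|f\|_{C^s}\lesssim1$ and $f(\Omega)=[0,1]^m$.

Strengthen the oracle so that evaluating $x$ reveals $U_I$ for the $J$ intervals containing $\Gamma^{-1}(x_1)$. These coefficients determine $f(x)$. The interval $\Gamma(I)$ depends only on the coefficients of strict ancestors of $I$. The coefficients can therefore be revealed from the top down, and the unrevealed ones remain independent and uniform.

For a target in $[0,1]^m$, let $I_1\supset\dots\supset I_J$ contain its first coordinate. Call the target *good* if that coordinate is more than $\ell_j^2$ from the endpoints of $I_j$ for every $j$. This has probability bounded below, uniformly for small $c$. An evaluation that fulfills a good target reveals $U_{I_J}$.

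For a good target, $I_{j+1}$ lies where $\chi_{I_1},\dots,\chi_{I_j}$ all equal one, so

$$
\Gamma(I_{j+1})=I_{j+1}+\sum_{i\le j}\ell_i^{2p+1}U_{I_i}.
$$

The evaluation that first reveals $U_{I_j}$ thus also reveals $U_{I_{j+1}}$ with conditional probability at most $\ell_{j+1}/\ell_j^{2p+1}=\ell_j$. The probability that this happens for some $j$ is $O(c)$. The probability that another target shares $I_1$ is $O(K\ell_1)=O(c)$.

For small $c$ and $\eta$, the expected number of good, fulfilled targets for which neither event occurs is therefore of order $K$. Each accounts for $J$ distinct evaluations with $x_1\in\Gamma(I_1)=I_1$, and these intervals are disjoint. Hence $N\gtrsim KJ$. ∎

### Appendix D. Proof of Theorem 1

Multiplying $\varepsilon$ and $\eta$ by constants changes $\Psi$ by at most a constant factor. To see this, replace a maximizing $\delta$ by $\min\{1,C\delta\}$ for a suitable $C$. We may therefore ignore constant factors in these two parameters.

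*Step 1: the lower bound.* Proposition 6 supplies $K\Lambda$. If $s<D-1$, take $\delta\in[\delta_*,1]$ and put

$$
h=\delta^{1/s},\qquad \rho(\delta)=\min\{1,(\delta/\eta)^{1/(D-s)}\}.
$$

The definition of $\delta_*$ ensures that $h\le\rho(\delta)$, and that $\rho(\delta)=1$ if $m=1$. Moreover,

$$
h^s\rho(\delta)^{s-D}=\max\{\delta,\eta\},\qquad \rho(\delta)^{s-1}h^{s+1-D}=\omega(\delta). \tag{D.1}
$$

Using these formulas with $(C\varepsilon,C\eta)$ in place of $(\varepsilon,\eta)$, Proposition 5 gives $N\gtrsim\Psi$.

For the upper bound, we choose $h_0$ and $T$ in Proposition 4 so that $S_3\lesssim\eta$.

*Step 2: the case $s>D-1$.* Take $h_0^{-d}\asymp K$ and $T=\infty$. Then $S_3=0$. Since $2s>D$, we also have $S_2\lesssim S_1\lesssim1$.

From now on $s<D-1$, so that

$$
S_2\lesssim\sum_{r<Th_0}r^{s-1}\max\{h_\varepsilon,r/T\}^{s+1-D}. \tag{D.2}
$$

*Step 3: the case $m\ge2$, $s<D/2$.* Here $\Psi=\min\{\varepsilon^{-d/s},K\omega(\varepsilon)\}$, and (3.1) handles the first term. For the second, take $h_0^{-d}\asymp K$. Round $\rho(\varepsilon)$ up to a dyadic number $\rho$, and set $T=\rho/h_\varepsilon$.

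The terms of (D.2) increase geometrically up to $r=\rho$ and decrease geometrically afterwards. Hence $S_2\lesssim\omega(\varepsilon)$. Since $\rho\ge h_\varepsilon$, we also have $S_1\lesssim h_\varepsilon^{2s-D}\lesssim\omega(\varepsilon)$.

Only $r>\rho$ contributes to $S_3$. Thus $S_3=0$ if $\rho=1$, and otherwise

$$
S_3\le T^{-s}\sum_{r>\rho}r^{2s-D}\lesssim\varepsilon\rho^{s-D}\lesssim\eta .
$$

*Step 4: the remaining cases.* Now $m=1$ or $s>D/2$, so $S_1\lesssim1$. Let $h_0$ be the largest dyadic number with $h_0^{-d}\ge2(K+\Psi)$, and put $\delta_0=h_0^s$. If $\delta_0\le\varepsilon$, use (3.1). Assume therefore that $\delta_0>\varepsilon$. The definition of $\Psi$ gives

$$
K\omega(\delta)\le\Psi\qquad\text{for }\delta_*\le\delta\le\delta_0. \tag{D.3}
$$

For $m\ge2$, summing geometric series with $\rho=\min\{1,Th_0\}$ gives

$$
S_2\lesssim T^{D-1-s}\rho^{2s-D},\qquad S_3\lesssim T^{-s}\rho^{2s-D}.
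$$

For $m=1$, we have $S_2\lesssim T^{D-1-s}$ and $S_3\le\min\{h_0,1/T\}^s$. There are three possibilities.

1. If $\delta_0<\delta_*$, take $T=1$. Then $S_2\lesssim1$, and $S_3\lesssim\eta$ by the definition of $\delta_*$.
2. If $\delta_*\le\delta_0<\eta$, then $m\ge2$. Take $T\asymp\rho(\delta_0)/h_0\ge1$. By (D.1), $S_3\lesssim\eta$ and $S_2\lesssim\omega(\delta_0)$.
3. If $\delta_0\ge\eta$, put $\delta_1=\max\{\varepsilon,\eta\}\in[\delta_*,\delta_0]$. When $\eta>\varepsilon$, take $T\asymp\eta^{-1/s}$, which gives $S_3\lesssim\eta$. Otherwise take $T=1/h_\varepsilon$, which gives $S_3=0$. In both cases $S_2\lesssim\delta_1^{-\alpha}=\omega(\delta_1)$.

By (D.3), the total cost is $O(K\Lambda+\Psi)$ in every case. ∎

### Appendix E. Proof of Theorem 2

The lower bound is Proposition 6. For the upper bounds we use the following theorem of Moreira (2001). For a $C^s$ map from an open subset of $\mathbb R^n$ to $\mathbb R^m$ and $j<m$, the image of the points of rank at most $j$ has zero Hausdorff measure in dimension $j+(n-j)/s$.

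*Step 1: almost every attained value has a regular preimage.* Restrict $f$ to a relatively open face of $\Omega$, counting the interior as a face. Faces of dimension below $m$ have null images. On the others, if $m\ge2$, Moreira's theorem and $s\ge D/2$ show that the points of rank at most $m-2$ have a null image.

The points of rank $m-1$ are covered by countably many $C^1$ coordinate boxes in which $f(y,a)=(y,u(y,a))$, after a permutation of outputs. By Fubini's theorem, the values $(y,w)$ with $w=\inf_au(y,a)$ or $w=\sup_au(y,a)$ form a null set. Any other value attained in the box satisfies $u(y,a^-)<w<u(y,a^+)$ for some rational $a^\pm$. It then belongs to the image of

$$
(y,t)\mapsto\big(y,\ u(y,(1-t)a^-+ta^+)\big).
$$

These are countably many $C^1$ maps between $m$-dimensional spaces, so their critical values form a null set. Hence almost every $z\in f(\Omega)$ is attained at a point where the restriction to a face has rank $m$.

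*Step 2: a pilot of bounded size.* Fix $f_0\in\mathcal F$. At each such point $x$, choose an affine map $\iota$ from $[-1,1]^m$ into the face, with $\iota(0)=x$. We can arrange that $H=f_0\circ\iota$ satisfies $\|DH(0)^{-1}DH-I\|\le\frac14$ throughout. For all $f$ sufficiently close to $f_0$ in $C^1$, the maps $f\circ\iota$ are uniformly bi-Lipschitz, and their images contain a fixed neighborhood $V$ of $f_0(x)$.

By Step 1, finitely many of these sets $V_i$ cover $f_0(\Omega)$ up to probability $\eta/2$. Since $f_0(\Omega)$ is compact, the probability of its $t$-neighborhood decreases to that of $f_0(\Omega)$ as $t\downarrow0$. Consequently,

$$
\mathbb P\Big(z_1\in f(\Omega)\setminus\bigcup_iV_i\Big)\le\eta
$$

for all $f$ in a $C^1$ neighborhood of $f_0$.

Because $s>1$, the class $\mathcal F$ is compact in $C^1$. Finitely many of these neighborhoods cover it, and the cover has a positive Lebesgue number. By compactness again, two members of $\mathcal F$ that agree on a sufficiently fine fixed grid are closer than that number. Thus $O_\eta(1)$ evaluations identify a neighborhood containing $f$, together with its maps $\iota_i$ and sets $V_i$.

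*Step 3: solving on the slices.* Interpolate each $f\circ\iota_i$ within $\varepsilon/2$, using $O_\eta(\varepsilon^{-m/s})$ evaluations in total. For a target in $V_i$, choose a point where the interpolant is within $\varepsilon/2$ of the target, and evaluate it. This proves $N\le K+C_\eta\varepsilon^{-m/s}$.

Alternatively, interpolate with $O_\eta(K)$ evaluations. The bi-Lipschitz bounds then locate a root for every target in $\bigcup_iV_i$ within $c_\eta(2K)^{-s/m}$, where $c_\eta$ can be made as small as required. The Newton iteration of Appendix B, now with exact values and bounded inverse derivatives, finishes in $O_\eta(\Lambda)$ evaluations per target. ∎
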